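\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,algorithm,algorithmic,hyperref}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title[Policy gradient under finite-variance multiplicative noise]{Learning Linear Quadratic Regulators under Any Finite-Variance Multiplicative Noise:\\ Policy Gradient and Minimax Sample Complexity}
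\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The linear quadratic regulator with multiplicative noise is well posed as soon as the noise has finite variance, but the known guarantees for model-free policy gradient require bounded noise. We show that gradient, natural gradient and Gauss-Newton descent converge globally for every finite-variance noise and every nondegenerate initial distribution, when their directions are estimated from one batch of short rollouts. The same batch supplies a stabilizing initial gain. We also determine how many samples the problem requires. Suppose that the state and input dimensions are both of order $d$, the Riccati solution has norm $h$, and the initial state is Gaussian. If the squared noise has scale $\nu$ and the noise has $p\in(2,4]$ moments, then relative accuracy $\epsilon$ from all initial states costs $\Theta(d^3(\nu h/\sqrt\epsilon)^{p/(p-2)})$ transitions. This is one case of a formula for a family of tail classes that covers all finite-variance laws. A single estimator attains it in all classes without knowing the class.
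\end{abstract}

\maketitle

\section{Introduction}

Multiplicative noise describes a plant whose coefficients fluctuate at random, and a controller designed against it tolerates errors in those coefficients. It also makes learning difficult. The state is a product of random matrices, so the expected cost of a stabilizing controller can be dominated by trajectories that are almost never seen.

Gravell, Mohajerin Esfahani and Summers \cite{Gravell} proved that policy gradient converges globally for the linear quadratic regulator (LQR) with such noise. Their model-free result \cite[Theorem 5.1]{Gravell} assumes a stabilizing initial gain, a bounded initial state, and a \emph{pathwise bound}: the cost of a rollout never exceeds a fixed multiple of its mean. For accuracy $\epsilon$ it prescribes order $\epsilon^{-4}$ rollouts of length of order $\epsilon^{-2}$ per iteration. The pathwise bound excludes Gaussian noise, and even for bounded noise its constant can be exponential in the rollout length (Example \ref{ex:path}). This paper removes the three assumptions and finds the optimal number of samples as a function of the tail of the noise.

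\subsection{Related literature}

The landscape analysis in \cite{Gravell} extends that of Fazel et al.\ \cite{Fazel}. Without multiplicative noise, the sample complexity of policy gradient has since been reduced to about $\epsilon^{-2}$ \cite{Malik} and then $\epsilon^{-1}$ \cite{Moghaddam,LiXie}. Krauth et al.\ \cite{Krauth} analyze least-squares critics, and Song et al.\ \cite{Song} reuse one batch of transitions for all natural gradient or Gauss-Newton steps. We use both ideas.

For random coefficients, the closest policy gradient result is due to Li \cite{Li}. It dispenses with the pathwise bound but keeps bounded coefficients and a stabilizing initial gain, and its prescribed number of rollouts contains a factor exponential in the rollout length. The best rates we know of are those of Coppens and Patrinos, who obtain suboptimality $O(1/N)$ by model-based synthesis under light-tailed noise, from $N$ samples of the noise \cite{CP1} or from state trajectories \cite{CP2}. See also \cite{Xing} for identification and \cite{CP3} for least-squares policy iteration. The Q-learning method of Du et al.\ \cite{Du} needs only second moments, but it observes the random matrices and its guarantee is asymptotic. Identification under heavy-tailed \emph{additive} noise is studied in \cite{Kanakeri,YangShin}.

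Our estimator combines three devices from robust statistics: shrinkage of the observations \cite{Fan}, a threshold calibrated by an empirical equation \cite{Wang}, and the second-order Stein identity \cite{YangStein}.

\subsection{Our contributions}

In \S\ref{sec:model} we attach to every finite-variance noise a scale $\nu$ and a rate function $\Psi$. For noise with $p\in(2,4]$ moments, $\Psi(\kappa)=\kappa^{p/(p-2)}$. Let $n$ and $m$ be the state and input dimensions, $d=n+m$, and let $h$ bound the norm of the Riccati solution.
\begin{itemize}
\item In \S\ref{sec:free} we prove model-free global convergence assuming only finite variance, mean-square stabilizability and a nonsingular initial covariance (Theorem \ref{thm:main}). With four moments, $O(\epsilon^{-1})$ transitions suffice in total.
\item In \S\ref{sec:lower} we show that for Gaussian initial states the minimax number of transitions $T^*$ satisfies
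\[
mnd\,\Psi\Big(\frac{\nu h}{1200\sqrt\epsilon}\Big)\le T^*\le 10d^3\,\Psi\Big(\frac{1400\,\nu h}{\sqrt\epsilon}\Big)
\]
(Corollary \ref{cor:minimax}). For $m\asymp n$ the two sides differ only in absolute constants.
\item For general initial distributions our bound contains an excitation constant, which is always positive. Some such quantity must appear, because exponentially many rollouts can be necessary even for bounded noise (Theorem \ref{thm:exp}).
\end{itemize}
The analysis differs from those of \cite{Gravell,Li,CP2} in three main respects.
\begin{itemize}
\item The shrinkage level is computed from the data and is correct for all tail classes at once.
\item The shrinkage is smooth, which makes its bias free of the dimension. This gives the factor $d^3$ for every tail.
\item Directions that the data never excite are shown to have no effect on the gains, so the noise covariance need not be identifiable.
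\end{itemize}
Like Algorithm 1 of \cite{Gravell}, our method knows the cost matrices and records the states of its rollouts. Unlike it, our method explores with random inputs and uses the recorded states themselves, not just their total cost.

\section{Linear Quadratic Control with Finite-Variance Multiplicative Noise}\label{sec:model}

The problem is to minimize $\E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$, with $Q,R\succ0$, subject to
\begin{equation}\label{eq:sys}
x_{t+1}=M_tz_t,\qquad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,\qquad x_0\sim\mathcal P_0 .
\end{equation}
The $M_t$ are independent copies of a random matrix $M$ with $\E\|M\|^2<\infty$, independent of $x_0$. The model of \cite{Gravell} is the case $M_t=[A+\sum_i\delta_{ti}A_i,\ B+\sum_j\gamma_{tj}B_j]$ with independent centered scalar noises. We assume that the system is mean-square stabilizable and that $\E x_0x_0^\top$ is finite and nonsingular.

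By a change of coordinates we take $Q=I$ and $R=I$. We let $\Sigma_0$ be $\E x_0x_0^\top$ divided by its smallest eigenvalue, so that $\Sigma_0\succeq I$. This only rescales the cost. We write $\Sym^n$ for the symmetric matrices, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Linear maps between matrix spaces carry the norm induced by $\|\cdot\|$.

\subsection{Value matrices and the Riccati equation}

For $X\in\Sym^n$ and a policy $u=Kx$, put
\[
\cL(X)=\E M^\top XM,\qquad \Gamma_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad \cF_K(X)=\Gamma_K^\top\cL(X)\Gamma_K .
\]
The gain $K$ is (mean-square) stabilizing when $\cF_K$ has spectral radius less than one. By Lyapunov's criterion, this holds if $P-\cF_K(P)\succ0$ for some $P\succeq0$. For stabilizing $K$ define
\[
\cT_K=\sum_{t\ge0}\cF_K^t,\quad P_K=\cT_K(\Gamma_K^\top\Gamma_K),\quad \Sigma_K=\cT_K^*(\Sigma_0),\quad C(K)=\Tr(\Sigma_0P_K),
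\]
where $\cT_K^*$ is the adjoint. Other gains have $C(K)=\infty$.

For $H\in\Sym^d$ with $H_{uu}\succ0$, let $\mathsf K(H)=-H_{uu}^{-1}H_{ux}$ and $\Pi(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}$. Then
\begin{equation}\label{eq:square}
\Gamma_K^\top H\Gamma_K=\Pi(H)+(K-\mathsf K(H))^\top H_{uu}(K-\mathsf K(H)),
\end{equation}
so $\Pi$ is monotone. The Riccati equation $P^*=\Pi(H^*)$, $H^*=I+\cL(P^*)$, has a unique positive semidefinite solution. The gain $K^*=\mathsf K(H^*)$ is optimal and $P_{K^*}=P^*\succeq I$ \cite{DeKoning,Du}. Throughout, $h\ge\|P^*\|$.

We call $K$ \emph{$\epsilon$-optimal} if it is stabilizing and $P_K\preceq(1+\epsilon)P^*$. This implies $C(K)\le(1+\epsilon)C(K^*)$.

\subsection{Tail classes}

A \emph{tail function} is a concave increasing bijection $\varphi$ of $[0,\infty)$ with $\varphi(1)=1$. Set
\[
\psi(t)=t\varphi(t),\qquad \Psi(\kappa)=\kappa\,\varphi^{-1}(\kappa)=\psi(\varphi^{-1}(\kappa)).
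\]
Concavity gives $\varphi^{-1}(\kappa)\ge\kappa$ for $\kappa\ge1$, and
\begin{equation}\label{eq:psi}
\min(a,a^2)\psi(t)\le\psi(at)\le\max(a,a^2)\psi(t)\qquad(a,t\ge0).
\end{equation}
For $\nu\ge1$, we say that the noise \emph{has tail $(\varphi,\nu)$} if
\[
\E\,\psi(|Mv|^2/\nu)\le1\quad\text{for all unit vectors }v\in\mathbb R^d .
\]
Since $t\le1+\psi(t)$, this implies $\|\cL\|=\|\cL(I)\|\le2\nu$. The choice $\varphi(t)=t^{p/2-1}$ with $2<p\le4$ is a bound on $p$th moments, and gives $\Psi(\kappa)=\kappa^{p/(p-2)}$. The choice $\varphi(t)=\log_2(1+t)$ gives $\Psi(\kappa)=\kappa(2^\kappa-1)$.

\begin{Lem}[The classes are exhaustive]\label{lem:all}
If $\E\|M\|^2<\infty$, then the noise has tail $(\varphi,\nu)$ for some $\varphi$ and $\nu$.
\end{Lem}
\begin{proof}
This is the argument of de la Vall\'ee Poussin. Let $V=\|M\|^2$, $t_0=0$ and $t_1=1$. For $j\ge2$ choose $t_j\ge2t_{j-1}$ with $\E[V1_{V>t_j}]\le2^{-j}$. The piecewise linear function with $\varphi(t_j)=j$ is a tail function, and $\E\psi(V)\le\sum_{j\ge0}\E[V1_{V>t_j}]<\infty$. By \eqref{eq:psi} we can take $\nu=\max(1,\E\psi(V))$.
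\end{proof}

\begin{Ex}[The pathwise bound]\label{ex:path}
Let $x_{t+1}=\delta_tx_t$ and $x_0=1$, where $\delta_t=\pm2$ with probability $1/16$ each and $\delta_t=0$ otherwise. The expected cost is $2$, while the cost of the first $\ell$ states can exceed $4^{\ell-1}$. The pathwise constant of \cite{Gravell} is therefore exponential in $\ell$. The noise has tail $(\varphi,4)$ for every $\varphi$.
\end{Ex}

\section{Orthogonality and Second-Order Sensitivity of the Cost}\label{sec:cost}

Suboptimality in LQR is known to be quadratic in small model errors \cite{Mania,CP1}. We need a version whose constant is free of system parameters. It follows from the classical projection argument for least squares with perturbed weights.

Fix $x_0=x$. For stabilizing $K$ let $z^K=(z_t)_{t\ge0}$ be the resulting process, with the same noise used for all gains. Write $\langle a,b\rangle=\E\sum_ta_t^\top b_t$ and $\|a\|_2^2=\langle a,a\rangle$, so that $\|z^K\|_2^2=x^\top P_Kx$.

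\begin{Lem}[Orthogonality]\label{lem:orth}
Let $W\succ0$, $P\succeq0$ and $H=W+\cL(P)$, and suppose $\Pi(H)=P$. Then $K=\mathsf K(H)$ is stabilizing. For any stabilizing $K'$, the difference $e=z^{K'}-z^K$ satisfies
\[
\langle e,Wz^K\rangle=0,\qquad \langle e,We\rangle=x^\top\cT_{K'}(D)x,\quad D=(K'-K)^\top H_{uu}(K'-K).
\]
\end{Lem}
\begin{proof}
Stability follows from $P-\cF_K(P)=\Gamma_K^\top W\Gamma_K\succ0$. Let $x_t$ and $\xi_t$ be the state parts of $z_t^K$ and $e_t$, so that $\xi_0=0$ and $\xi_{t+1}=M_te_t$. The matrix $H\Gamma_K$ has blocks $P$ and $0$. Hence
\[
\E e_t^\top Wz_t^K=\E e_t^\top Hz_t^K-\E e_t^\top\cL(P)z_t^K=\E\xi_t^\top Px_t-\E\xi_{t+1}^\top Px_{t+1},
\]
and the sum over $t$ is zero. Consequently $\langle e,We\rangle=\langle z^{K'},Wz^{K'}\rangle-\langle z^K,Wz^K\rangle$. By \eqref{eq:square}, $\Gamma_{K'}^\top W\Gamma_{K'}=P-\cF_{K'}(P)+D$. The two terms are therefore $x^\top(P+\cT_{K'}(D))x$ and $x^\top Px$.
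\end{proof}

Taking $W=I$, we obtain for every stabilizing $K$
\begin{equation}\label{eq:gap}
x^\top(P_K-P^*)x=\|z^K-z^{K^*}\|_2^2,\qquad P_K-P^*\succeq(K-K^*)^\top H^*_{uu}(K-K^*).
\end{equation}

\begin{Lem}[Bellman residual]\label{lem:res}
Let $P\succeq0$, $H\in\Sym^d$ and $H_{uu}\succ0$. If $\|H-I-\cL(P)\|+\|\Pi(H)-P\|\le\tau<1$, then $K=\mathsf K(H)$ is stabilizing and $P_K\preceq P^*/(1-\tau^2)$.
\end{Lem}
\begin{proof}
The matrix $H'=H+\diag(P-\Pi(H),0)$ has $\mathsf K(H')=K$ and $\Pi(H')=P$. Moreover $W=H'-\cL(P)$ satisfies $\|W-I\|\le\tau$, so Lemma \ref{lem:orth} applies. For $e=z^K-z^{K^*}$ it gives $\langle e,Wz^K\rangle=0$, and with weight $I$ it gives $\langle e,z^{K^*}\rangle=0$. Thus
\[
\|e\|_2^2=\langle e,(I-W)z^K\rangle\le\tau\|e\|_2\|z^K\|_2 .
\]
By \eqref{eq:gap}, $P_K-P^*\preceq\tau^2P_K$.
\end{proof}

\section{Global Convergence with an Inexact Critic}\label{sec:conv}

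A \emph{critic} is a linear map $\wh\cL:\Sym^n\to\Sym^d$ used in place of $\cL$. It need not preserve positive semidefiniteness. It then corresponds to no system of the form \eqref{eq:sys}, and the model-based theorems of \cite{Gravell} do not apply to it.

Put $\wh\cF_K(X)=\Gamma_K^\top\wh\cL(X)\Gamma_K$. Where $\wh\cT_K=(\mathrm{Id}-\wh\cF_K)^{-1}$ exists, define
\begin{gather*}
\wh P_K=\wh\cT_K(\Gamma_K^\top\Gamma_K),\qquad \wh\Sigma_K=\wh\cT_K^*(\Sigma_0),\qquad \wh C(K)=\Tr(\Sigma_0\wh P_K),\\
\wh H_K=I+\wh\cL(\wh P_K),\qquad \wh R_K=(\wh H_K)_{uu},\qquad \wh E_K=\wh R_KK+(\wh H_K)_{ux}.
\end{gather*}
Subtracting the equations $\wh P=\Gamma^\top\wh H\Gamma$ for $K$ and $K+\Delta$ gives the analogue of the almost-smoothness identity of \cite{Fazel,Gravell}:
\begin{equation}\label{eq:smooth}
\wh C(K+\Delta)-\wh C(K)=\Tr\big[\wh\Sigma_{K+\Delta}(\Delta^\top\wh E_K+\wh E_K^\top\Delta+\Delta^\top\wh R_K\Delta)\big].
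\end{equation}
In particular $\nabla\wh C(K)=2\wh E_K\wh\Sigma_K$. We study four iterations.
\begin{description}
\item[Gradient] $K_{s+1}=K_s-\eta\nabla\wh C(K_s)$.
\item[Natural gradient] $K_{s+1}=K_s-2\eta\wh E_{K_s}$.
\item[Gauss-Newton] $K_{s+1}=K_s-2\eta\wh R_{K_s}^{-1}\wh E_{K_s}$.
\item[Value iteration] $P_0=I$, $H_s=I+\wh\cL(P_s)$, $K_s=\mathsf K(H_s)$, $P_{s+1}=\Pi(H_s)$.
\end{description}
Only the first uses $\Sigma_0$, and the last needs no initial gain.

\begin{Def}\label{def:acc}
A critic is \emph{$\zeta$-accurate} if there is a linear map $\cN:\Sym^n\to\Sym^n$ such that, for all $X$,
\[
\wh\cL(\cN X)=0,\qquad \Tr(\Sigma_0\,\cN X)=0,\qquad \|\wh\cL(X)+\diag(\cN X,0)-\cL(X)\|\le\zeta\|X\|.
\]
\end{Def}

The map $\cN$ represents a part of $\cL$ that the data do not reveal. It may be large.

\begin{Lem}[Unexcited directions]\label{lem:null}
Let $\wt\cL(X)=\wh\cL(X)+\diag(\cN X,0)$. If one of the four iterations is well defined for $\wt\cL$, then it is well defined for $\wh\cL$ and produces the same gains.
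\end{Lem}
\begin{proof}
In value iteration, suppose that $\wt P_s-P_s$ is in the range of $\cN$. Then $\wt H_s=H_s+\diag(\cN\wt P_s,0)$. So the gains agree and $\wt P_{s+1}-P_{s+1}=\cN\wt P_s$, which continues the induction.

For the other iterations, $\wh\cF_K\cN=0$ gives $\mathrm{Id}-\wt\cF_K=(\mathrm{Id}-\wh\cF_K)(\mathrm{Id}-\cN)$. On the open set where the left side is invertible, both factors are invertible and $\wh P_K=\wt P_K-\cN\wt P_K$. There $\wh C=\wt C$, and $\wh H_K$ differs from $\wt H_K$ only in the $xx$ block.
\end{proof}

In the next two proofs we may therefore assume $\wh\cL=\cL+\cE$ with $\|\cE\|\le\zeta$.

\subsection{Value iteration}

\begin{Thm}[Convergence without an initial gain]\label{thm:vi}
Let $0<\epsilon\le1$, and let the critic be $\zeta$-accurate with $\zeta\le\sqrt\epsilon/(8h)$. Then value iteration is well defined, and $K_s$ is $\epsilon$-optimal for all $s\ge4h\log(24h^2/\sqrt\epsilon)$.
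\end{Thm}
\begin{proof}
We adapt the contraction of Riccati maps in Thompson's metric \cite{LeeLim,Krauth}. Put $\tau=\sqrt\epsilon/4$, $H(P)=I+\wh\cL(P)$ and $\mathcal B=\{P:\frac34I\preceq P\preceq2P^*\}$. For $P\in\mathcal B$ we have $\|\cE(P)\|\le\tau$, so $\frac34I\preceq H(P)\preceq2H^*$. Hence $\Phi(P)=\Pi(H(P))$ maps $\mathcal B$ into itself.

For $P,P'\in\mathcal B$, let $\theta$ be the least number with $P\preceq(1+\theta)P'$ and $P'\preceq(1+\theta)P$. Then $\theta\le3h$ and $\|P-P'\|\le2h\theta$. Therefore
\[
H(P)-H(P')\preceq\theta\cL(P')+\theta\tau I\preceq\theta\big(H(P')-\tfrac12I\big).
\]
Conjugate by $\Gamma_K$ with $K=\mathsf K(H(P'))$, and use \eqref{eq:square} and $\Phi(P')\preceq2hI$. This gives
\[
\Phi(P)\preceq(1+\theta)\Phi(P')-\tfrac\theta2I\preceq\big(1+(1-\tfrac1{4h})\theta\big)\Phi(P').
\]
By symmetry, $\Phi$ contracts $\theta$ by the factor $1-1/(4h)$. Thus $\|P_{s+1}-P_s\|\le6h^2e^{-s/(4h)}$, which is at most $\tau$ for the stated $s$. Lemma \ref{lem:res}, with residual $2\tau$, yields $P_{K_s}\preceq P^*/(1-\epsilon/4)\preceq(1+\epsilon)P^*$.
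\end{proof}

The proof also shows that $P_s$ tends to a fixed point $\wh P\in\mathcal B$ of $\Phi$. Its residual is at most $\tau$, so $\wh K=\mathsf K(H(\wh P))$ satisfies
\begin{equation}\label{eq:Khat}
P_{\wh K}\preceq(1+\epsilon/15)P^* .
\end{equation}

\subsection{Policy gradient descent}

\begin{Thm}[Convergence of the three descent methods]\label{thm:pg}
Let $0<\epsilon\le1$, let $K_0$ be stabilizing, and put $c=C(K_0)$. Let the critic be $\zeta$-accurate with $\zeta\le\min\{\sqrt\epsilon/(8h),\,1/(16c)\}$. Take a step size $\eta>0$ at most $1/2$ for Gauss-Newton, at most $1/(34\nu c)$ for the natural gradient, and at most $10^{-5}\nu^{-2}c^{-4}$ for the gradient. Then all iterates are stabilizing, and
\begin{equation}\label{eq:rate}
P_{K_s}\preceq\Big[1+\frac\epsilon2+6c\Big(1-\frac{\eta}{4C(K^*)}\Big)^s\Big]P^* .
\end{equation}
\end{Thm}
\begin{proof}
See Appendix \ref{app:pg}.
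\end{proof}

\section{Global Convergence in the Model-Free Setting}\label{sec:free}

We now build a critic from data. Drive \eqref{eq:sys} with independent inputs $u_t\sim N(0,I)$, and let
\[
\cU_j=\{X\in\Sym^n:x_t^\top Xx_t=0\text{ almost surely for all }t<j\}.
\]
A rollout length $\ell\ge1$ is \emph{admissible} if $\cU_\ell=\cU_{\ell+1}$. The length $n^2$ is always admissible (Lemma \ref{lem:length}). If $\mathcal P_0$ has a density, then $\cU_1=\{0\}$ and $\ell=1$ is admissible.

Algorithm \ref{alg} has a general version, and a Gaussian version for $\mathcal P_0=N(0,I)$. For a failure probability $\mu\in(0,1)$, put
\[
k=6\log(2d^2/\mu)\quad\text{(general)},\qquad k=d^2\big(3d+2\log(1/\mu)\big)\quad\text{(Gaussian)}.
\]
Write $\omega_b(y)=|y|^2/(b+|y|^2)$.

\begin{algorithm}[ht]
\caption{Self-tuned critic}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample size $N$, failure probability $\mu$, admissible length $\ell$
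\FOR{$i=1,\dots,2N$, independently}
\STATE \emph{General:} draw $t$ uniformly from $\{0,\dots,\ell-1\}$, run a rollout from $\mathcal P_0$ with $N(0,I)$ inputs, and store $(z^i,y^i)=(z_t,x_{t+1})/|z_t|$
\STATE \emph{Gaussian:} run one such step and store $(z^i,y^i)=(z_0,x_1)$
\ENDFOR
\STATE Find the least $b\ge1$ with $\sum_{i=N+1}^{2N}\omega_b(y^i)^2\le k$
\STATE For $i\le N$ set $\bar y^i=y^i/\sqrt{1+|y^i|^2/b}$
\ENSURE \emph{General:} $\wh\cL(X)$ is the minimizer $H\in\Sym^d$ of least Frobenius norm of $\sum_{i\le N}(z^{i\top}Hz^i-\bar y^{i\top}X\bar y^i)^2$\\
\emph{Gaussian:} $\wh\cL(X)=\frac1{2N}\sum_{i\le N}(\bar y^{i\top}X\bar y^i)(z^iz^{i\top}-I)$
\end{algorithmic}
\end{algorithm}

In the general version, let $\lambda\in(0,1]$ be the smallest \emph{nonzero} eigenvalue of the operator $\cS(H)=\E[(z^{i\top}Hz^i)z^iz^{i\top}]$ on $\Sym^d$. It does not depend on $\epsilon$ or $\mu$, and for $\ell=1$ it does not depend on the dynamics.

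\begin{Thm}[Model-free convergence under finite variance]\label{thm:main}
Let \eqref{eq:sys} be mean-square stabilizable, with $\E\|M\|^2<\infty$ and $\Sigma_0\succ0$. Let $(\varphi,\nu)$ be any tail of the noise; one exists by Lemma \ref{lem:all}. Define
\[
N(\zeta)=k\,\Psi\Big(\frac{36\sqrt n\,\nu}{\lambda\zeta}\Big)\quad\text{(general)},\qquad N(\zeta)=k\,\Psi\Big(\frac{172\,\nu}{\zeta}\Big)\quad\text{(Gaussian)}.
\]
Let $0<\epsilon\le1$ and $0<\zeta\le\sqrt\epsilon/(8h)$, and run Algorithm \ref{alg} once with $N\ge N(\zeta)$. With probability at least $1-\mu$, both of the following hold.
\begin{enumerate}
\item[(a)] The gains of value iteration are $\epsilon$-optimal for all $s\ge4h\log(24h^2/\sqrt\epsilon)$.
\item[(b)] From every $K_0$ with $C(K_0)\le1/(16\zeta)$, gradient, natural gradient and Gauss-Newton descent with the step sizes of Theorem \ref{thm:pg} stay stabilizing and satisfy \eqref{eq:rate} for all $s$.
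\end{enumerate}
\end{Thm}
\begin{proof}
Appendix \ref{app:free} shows that the critic is $\zeta$-accurate with probability at least $1-\mu$. On that event apply Theorems \ref{thm:vi} and \ref{thm:pg}.
\end{proof}

Algorithm \ref{alg} and value iteration use none of $\varphi,\nu,h,\lambda,\epsilon$, so the theorem applies with whichever tail gives the best bound. Part (a) supplies a gain of cost at most $2C(K^*)$, which can start part (b) on the same data if $\zeta\le1/(32C(K^*))$. For a given $K_0$, part (b) needs no more samples than part (a) once $\sqrt\epsilon\le h/(2C(K_0))$.

If the noise has four moments, we may take $\Psi(\kappa)=\kappa^2$. This includes the bounded noise of \cite{Gravell,Li} and Gaussian noise. The whole run then uses $O(n\nu^2h^2\lambda^{-2}\epsilon^{-1}\log(d/\mu))$ rollouts of length at most $n^2$. For Gaussian initial states it uses $O(d^2(d+\log(1/\mu))\nu^2h^2/\epsilon)$ transitions.

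\section{Lower Bounds}\label{sec:lower}

We give three families of systems. The first fixes the joint dependence on dimension, tail, $h$ and $\epsilon$. The second treats the confidence level and the averaged cost $C$. The third concerns excitation. The last two lie within the model of \cite{Gravell}.

Let $\mathcal M(\varphi,\nu,h)$ be the class of stabilizable systems with tail $(\varphi,\nu)$ and $\|P^*\|\le h$. In \S\ref{sec:dim} and \S\ref{sec:conf} we assume
\begin{equation}\label{eq:range}
\nu\ge8,\qquad h\ge4,\qquad 0<\epsilon\le10^{-5}.
\end{equation}
There the learner may choose $T$ vectors $z$ adaptively and observe $Mz$, with a fresh $M$ each time. This covers every scheme based on rollouts with $T$ transitions in total. Both constructions hide the information in rare events, as in lower bounds for mean estimation \cite{Devroye}.

\subsection{Dimension and tail}\label{sec:dim}

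\begin{Thm}[Joint lower bound]\label{thm:dim}
Let $n\ge2$. A learner that returns an $\epsilon$-optimal gain with probability at least $3/4$ on every system in $\mathcal M(\varphi,\nu,h)$ has
$T\ge mnd\,\Psi\big(\nu h/(1200\sqrt\epsilon)\big)$.
\end{Thm}
\begin{proof}
Put $q=n-1$, $\tau=200\sqrt\epsilon\le1$, $\kappa=\nu h/(6\tau)$, $\pi=1/\Psi(\kappa)$ and $\gamma=1/(12\sqrt d)$. Call $S\in\{\pm1\}^{m\times q}$ \emph{good} if $\Theta=\gamma S$ has $\|\Theta\|\le1/2$. By Hoeffding's inequality and two nets (Appendix \ref{app:std}), the fraction of matrices that are not good is at most $9^de^{-9d/2}\le1/16$.

\emph{The systems.} Write $x=(x_1,x')$ and $w=(x',u)$. For good $S$, let the next state be
\[
x_1^+=\sqrt{1-1/h}\,x_1+\xi g^\top w,\qquad x'^+=0,\qquad g\sim N(0,G),\quad G=\begin{bmatrix}I&\Theta^\top\\ \Theta&I\end{bmatrix}.
\]
Here $\xi\ge0$ is independent of $g$, with $\xi^2=\nu\varphi^{-1}(\kappa)/6$ with probability $\pi$ and $\xi=0$ otherwise. Since $\E\xi^2=\tau/h$, the Riccati equation gives
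\[
H^*=\diag(h,I+\tau G),\qquad K^*=\big[0,\,-\tfrac\tau{1+\tau}\Theta\big],\qquad P^*=\diag(h,P'),
\]
with $P'\preceq(1+\tau)I$.

To check the tail, fix a unit vector $v$. If $\xi=0$, then $\psi(|Mv|^2/\nu)\le1/8$. Otherwise Cauchy-Schwarz gives $|Mv|^2/\nu\le a\varphi^{-1}(\kappa)$, where $a=1/8+Y^2/4$ and $Y$ is standard normal. By \eqref{eq:psi}, $\E\psi(|Mv|^2/\nu)\le1/8+\E(a+a^2)<1$. So the system is in the class.

\emph{Reduction to sign recovery.} Let $K'$ be the last $q$ columns of the output, and set $\wh\Theta=-(1+\tau)K'/\tau$. On success, \eqref{eq:gap} gives $\|\wh\Theta-\Theta\|\le2\sqrt\epsilon/\tau=10^{-2}$. Since $d\le3\max(m,q)$, the number of wrong signs in $\wh\Theta$ is then at most $\min(m,q)10^{-4}/\gamma^2\le mq/16$. For each good $S$, the expected fraction of wrong signs is thus at most $5/16$.

We apply Assouad's method \cite{Tsybakov}. Let $\mathbb P_S$ be the law of the experiment, and let $S^{ij}$ be $S$ with entry $(i,j)$ flipped. Draw $S$ and $(i,j)$ uniformly. The event $\mathcal A$ that both $S$ and $S^{ij}$ are good has probability at least $7/8$. On $\mathcal A$, the error probabilities for entry $(i,j)$ under these two systems sum to at least $1-\mathrm{TV}(\mathbb P_S,\mathbb P_{S^{ij}})$. Averaging gives $\E[1_{\mathcal A}\mathrm{TV}]\ge7/8-5/8$. Pinsker's and Jensen's inequalities then give
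\begin{equation}\label{eq:kl}
\E\big[1_{\mathcal A}\,\mathrm{KL}(\mathbb P_S\|\mathbb P_{S^{ij}})\big]\ge1/8 .
\end{equation}

\emph{Information per transition.} A query is informative only if $\xi\ne0$ and $w\ne0$. It then reveals a centered normal variable of variance $\sigma=w^\top Gw\ge|w|^2/2$. A flip that keeps $S$ good changes the variance to $\sigma'\ge|w|^2/2$, with $|\sigma-\sigma'|=4\gamma|u_ix'_j|$. The divergence between these two normal laws is at most
\[
\frac{(\sigma-\sigma')^2}{2\sigma\sigma'}\le\frac{32\gamma^2u_i^2x_j'^2}{|w|^4}.
\]
For every query, the sum of these bounds over $(i,j)$ is at most $8\gamma^2$. By the chain rule, the left side of \eqref{eq:kl} is at most $8T\pi\gamma^2/(mq)$. Hence $T\ge\frac94mqd/\pi\ge mnd/\pi$.
\end{proof}

\begin{Cor}[Minimax sample complexity]\label{cor:minimax}
Assume \eqref{eq:range}, $n\ge2$ and $\mathcal P_0=N(0,I)$. Let $T^*$ be the least number of transitions with which an $\epsilon$-optimal gain can be found, with probability at least $3/4$, on all of $\mathcal M(\varphi,\nu,h)$. For every tail function $\varphi$,
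\[
mnd\,\Psi\Big(\frac{\nu h}{1200\sqrt\epsilon}\Big)\le T^*\le10d^3\,\Psi\Big(\frac{1400\,\nu h}{\sqrt\epsilon}\Big).
\]
\end{Cor}
\begin{proof}
Combine Theorem \ref{thm:dim} with Theorem \ref{thm:main}(a), taking $\mu=1/4$ and $\zeta=\sqrt\epsilon/(8h)$.
\end{proof}

\subsection{Confidence level and averaged cost}\label{sec:conf}

\begin{Thm}[Two-point lower bound]\label{thm:conf}
Let $n=3$, $m=1$, $\Sigma_0=I$ and $\mu\le1/4$. Suppose that a learner achieves $C(K)\le(1+\epsilon)C(K^*)$ with probability at least $1-\mu$ on all of $\mathcal M(\varphi,\nu,h)$. Then
\[
T\ge\tfrac14\,\Psi\Big(\frac{\nu h}{400\sqrt\epsilon}\Big)\log\frac1\mu .
\]
If the guarantee is required only for systems with $\|P^*\|\le h$ and $\|M\|^2\le5$ almost surely, then still $T\ge\frac{h^2}{14000\,\epsilon}\log\frac1{4\mu}$.
\end{Thm}
\begin{proof}
Take the state $(r,a,b)$ and independent symmetric noises $\delta_1,\delta_2$, with
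\[
r^+=0,\qquad a^+=\delta_1a+r+u,\qquad b^+=\delta_2b+u .
\]
Put $h_i=1/(1-\E\delta_i^2)$. Then $P^*=\diag(p_0,h_1,h_2)$ with $p_0\le1+h_1$, and $H^*_{uu}=1+h_1+h_2$. The optimal input is $-h_1r/H^*_{uu}$. Also $\|M\|^2\le3+\max_i\delta_i^2$.

Let $\tau=50\sqrt\epsilon\le1/2$, $\kappa=\nu h/(8\tau)$, $\pi=1/\Psi(\kappa)\le1/2$ and $L=\nu\varphi^{-1}(\kappa)/4\ge4$. In system 0, $\delta_1^2=\delta_2^2=1-2/h$. System 1 is the same, except that with probability $\pi$ the value of $\delta_2^2$ is increased by $L$. As $L\pi=2\tau/h$, this moves $h_2$ from $h/2$ to $h/(2-2\tau)\le h$. Both systems are in the class, because $\psi(4/\nu)+\pi\psi(2L/\nu)\le1$ by \eqref{eq:psi}.

The two values of $H^*_{uu}$ lie in $[h,3h/2]$ and $[h,2h]$, and they differ by at least $h\tau/2$. The optimal coefficients of $r$ therefore differ by at least $\tau/12>2\sqrt{3\epsilon}$. By \eqref{eq:gap} and $C(K^*)\le3h$, a successful gain has its coefficient within $\sqrt{3\epsilon}$ of the optimal one. So no gain succeeds on both systems.

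Conditionally on no increase occurring, system 1 produces the data of system 0. Hence $\mu\ge(1-\pi)^T(1-\mu)\ge e^{-2\pi T}\sqrt\mu$, which is the first claim.

For the second claim, realize the same two variances with $\delta_2\in\{0,\pm\sqrt2\}$. The probabilities of $\delta_2\ne0$ lie in $[1/4,1/2]$ and differ by $\tau/h$. The divergence per transition is at most $\frac{16}3\tau^2/h^2\le14000\epsilon/h^2$. The Bretagnolle-Huber inequality \cite{Tsybakov} gives $2\mu\ge\frac12\exp(-14000\,T\epsilon/h^2)$.
\end{proof}

\subsection{Excitation}

The last construction uses a long chain, in the spirit of the hard systems of \cite{Tsiamis}. Here all rollouts must start from $\mathcal P_0$.

\begin{Thm}[Exponential lower bound]\label{thm:exp}
Let $n\ge4$ be even, let $m=1$, and let $\mathcal P_0$ be uniform on $\{\pm\sqrt n\,e_i\}$, so that $\Sigma_0=I$. There are two systems with $\|M\|^2\le2$ and $\|P^*\|\le n$ with the following property. Achieving $C(K)\le(1+n^{-3})C(K^*)$ with probability at least $3/4$ on both requires at least $2^{n/2-3}$ rollouts, whatever their lengths and inputs.
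\end{Thm}
\begin{proof}
Write $n=2q+2$ and take the state $(r,a_1,\dots,a_q,b_1,\dots,b_q,w)$. For $\theta=\pm1$ let
\[
r^+=0,\quad (a_1,b_1)^+=(u,r),\quad (a_{j+1},b_{j+1})^+=\xi\,(a_j,b_j),\quad w^+=\chi\,(a_q+\theta b_q),
\]
where $\xi$ and $\chi$ are independent and uniform on $\{0,\sqrt2\}$ and $\{\pm1\}$. Substitution in the Riccati equation gives
\[
x^\top P^*x=\big(q+2-\tfrac1{q+2}\big)r^2+w^2+\sum_{j=1}^q\big[(q-j+1)(a_j^2+b_j^2)+(a_j+\theta b_j)^2\big],
\]
with $H^*_{uu}=q+2$ and $K^*x=-\theta r/(q+2)$. Thus $\|P^*\|\le n$ and $C(K^*)<n^2$. By \eqref{eq:gap}, a gain whose coefficient of $r$ does not have sign $-\theta$ loses at least $1/n$. A successful learner therefore identifies $\theta$.

The transition law depends on $\theta$ only at states with $a_qb_q\ne0$. From a multiple of a basis vector, such a state can be reached only at time $q$, and only if $\xi_1\cdots\xi_{q-1}\ne0$. This event has probability $2^{1-q}$. With $N$ rollouts, the two experiments can thus be coupled to agree with probability at least $1-N2^{1-q}$. Success forces $N2^{1-q}\ge1/2$.
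\end{proof}

\section{Conclusions}

Finite variance is enough for model-free policy gradient to solve the multiplicative noise LQR problem. The tail of the noise enters the sample complexity through the single function $\Psi$, evaluated at a constant multiple of $\nu h/\sqrt\epsilon$, and the learner does not need to know that function. Three questions remain open. The dimension factors in Corollary \ref{cor:minimax} differ when $m$ and $n$ are of different orders. For general initial distributions we do not claim that the dependence on $n$ and $\lambda$ is optimal. Finally, our upper bounds use the states, and we do not know the sample complexity when only the total cost of each rollout is observed.

\appendix

\section{Standard probabilistic inequalities}\label{app:std}

\begin{description}
\item[Chernoff bounds] A sum of independent $[0,1]$-valued variables with mean at most $k/2$ exceeds $k$ with probability at most $e^{-k/6}$. If its mean is $2k$, it is at most $k$ with probability at most $e^{-k/4}$.
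\item[Matrix Chernoff bound] Take $N$ i.i.d.\ positive semidefinite operators of norm at most one on a Euclidean space of dimension $D$, with mean at least $\lambda\,\mathrm{Id}$. Their average is at least $\frac\lambda2\mathrm{Id}$ with probability at least $1-De^{-N\lambda/8}$ \cite{Tropp}.
\item[Nets] The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. For symmetric $A$ we have $\|A\|\le2\max_v|v^\top Av|$ over this net. For rectangular $A$ we have $\|A\|\le2\max_{u,v}u^\top Av$ over two such nets \cite{Vershynin}.
\end{description}

We also use a form of Yurinskii's inequality \cite{Yurinskii}.

\begin{Lem}[Concentration of a norm]\label{lem:conc}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ in a finite-dimensional normed space, with $\E\|\xi_i\|^j\le j!\,\pi B^j$ for all $j\ge2$. Let $Z=\|\sum_i(\xi_i-\E\xi_i)\|$. For $r\ge2$ and $t>0$, with probability at least $1-e^{-t}$,
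\[
Z\le\E Z+2Br\big(2N\pi/r^2+t\big).
\]
\end{Lem}
\begin{proof}
The increments of the Doob martingale of $Z$ satisfy $|D_i|\le\|\xi_i\|+\E\|\xi_i\|$. Their conditional absolute moments of order $j$ are at most $j!\,\pi(2B)^j$. The conditional mean of $e^{D_i/(2Br)}$ is therefore at most $1+\pi\sum_{j\ge2}r^{-j}\le e^{2\pi/r^2}$. Multiply these bounds and apply Markov's inequality.
\end{proof}

\section{Policy gradient descent with an inexact critic}\label{app:pg}

We prove Theorem \ref{thm:pg} by the gradient domination scheme of \cite{Fazel,Gravell}, after comparing $\wh C$ with $C$. By Lemma \ref{lem:null} we take $\cN=0$. Let $\cD=\{K:C(K)\le4c\}$. This set is closed, since $C$ is an increasing limit of polynomials. Also, $C$ is continuous on the open set of stabilizing gains. For such gains, each of $\|P_K\|$, $\|\cT_K\|$, $\|\Gamma_K\|^2$ and $\Tr\Sigma_K$ is at most $C(K)$, and $\Sigma_K\succeq I$.

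\begin{Lem}[Comparison]\label{lem:comp}
For $K\in\cD$ the operator $\wh\cT_K$ exists, $\|\wh\cT_K\|\le6c$, and
\[
\tfrac23P_K\preceq\wh P_K\preceq\tfrac43P_K,\qquad \tfrac23\Sigma_K\preceq\wh\Sigma_K\preceq\tfrac43\Sigma_K,\qquad \tfrac23I\preceq\wh H_K\preceq17\nu cI .
\]
\end{Lem}
\begin{proof}
The map $\mathcal G(X)=\cT_K(\Gamma_K^\top\cE(X)\Gamma_K)$ satisfies $\pm\mathcal G(X)\preceq\zeta\|X\|P_K$, so $\|\mathcal G\|\le1/4$. Hence $\wh\cT_K=(\mathrm{Id}-\mathcal G)^{-1}\cT_K$ exists and has norm at most $16c/3$. Since $\wh\cT_KY-\cT_KY=\mathcal G(\wh\cT_KY)$,
\[
\pm(\wh\cT_KY-\cT_KY)\preceq\tfrac43\zeta\|\cT_KY\|P_K .
\]
Taking $Y=\Gamma_K^\top\Gamma_K$ gives the first comparison. For any $Y\succeq0$, the trace against $\Sigma_0$ gives
\[
|\Tr((\wh\Sigma_K-\Sigma_K)Y)|\le\tfrac13\|\cT_KY\|\le\tfrac13\Tr(\Sigma_KY),
\]
which is the second. The third follows from $\cL(\wh P_K)\succeq0$, $\|\cE(\wh P_K)\|\le1/3$ and $\|\wh\cL\|\le3\nu$.
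\end{proof}

\begin{Lem}[One step]\label{lem:step}
Let $K\in\cD$ satisfy $\wh C(K)\le4c/3$, and let $K+\Delta$ be the next iterate of any of the three methods. Put $G=\Tr(\wh E_K^\top\wh R_K^{-1}\wh E_K)$. Then $K+\Delta\in\cD$ and $\wh C(K+\Delta)\le\wh C(K)-\eta G/2$.
\end{Lem}
\begin{proof}
We first show that
\begin{equation}\label{eq:desc}
\wh C(K+t\Delta)\le\wh C(K)-t\eta G/2
\end{equation}
for each $t\in[0,1]$ such that the segment from $K$ to $K+t\Delta$ lies in $\cD$.

For the natural gradient and Gauss-Newton steps, $\Delta=-2\eta U\wh E_K$ with $U=I$ or $U=\wh R_K^{-1}$. In both cases $2\eta U\wh R_KU\preceq U$ and $U\succeq\frac23\wh R_K^{-1}$. The matrix in parentheses in \eqref{eq:smooth}, for the step $t\Delta$, is then at most $-2t\eta\wh E_K^\top U\wh E_K$. Since $\wh\Sigma_{K+t\Delta}\succeq\frac23I$, the decrease is at least $\frac89t\eta G$.

For the gradient step, differentiate $\wh P=\Gamma^\top\wh H\Gamma$ at a point of $\cD$, in a direction of unit Frobenius norm:
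\begin{align*}
\wh P'&=\wh\cT\big(\Gamma'^\top\wh H\Gamma+\Gamma^\top\wh H\Gamma'\big),\\
\wh P''&=\wh\cT(Y),\qquad Y=2\Gamma'^\top\wh H\Gamma'+2\Gamma'^\top\wh\cL(\wh P')\Gamma+2\Gamma^\top\wh\cL(\wh P')\Gamma' .
\end{align*}
Lemma \ref{lem:comp} and $\|\Gamma\|\le2\sqrt c$ give $\|\wh P'\|\le408\nu c^{5/2}$ and $\|Y\|\le10^4\nu^2c^3$. So $|\wh C''|\le\|Y\|\Tr\wh\Sigma\le6\cdot10^4\nu^2c^4\le1/\eta$. By Taylor's formula, the decrease is at least $\frac12t\eta\|\nabla\wh C(K)\|_F^2$. Since $\|\nabla\wh C(K)\|_F^2\ge\frac{16}9\|\wh E_K\|_F^2\ge G$, we obtain \eqref{eq:desc}.

Now let $t$ be the largest number in $[0,1]$ for which the segment lies in $\cD$. By \eqref{eq:desc} and Lemma \ref{lem:comp}, $C(K+t\Delta)\le2c$. Continuity of $C$ forces $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pg}]
We have $\wh C(K_0)\le4c/3$, so Lemma \ref{lem:step} applies at every step. The gain $\wh K$ of \eqref{eq:Khat} lies in $\cD$, with $\wh P_{\wh K}=\wh P$ and $\wh E_{\wh K}=0$. Put $g_s=\wh C(K_s)-\wh C(\wh K)$, and let $G_s$ be the value of $G$ at $K_s$. Completing the square in \eqref{eq:smooth} gives $g_s\le\|\wh\Sigma_{\wh K}\|G_s\le2C(K^*)G_s$. Hence
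\[
g_s\le\tfrac43c\,\big(1-\eta/(4C(K^*))\big)^s .
\]

It remains to return to the true cost. Let $D=(K_s-\wh K)^\top\wh R_{\wh K}(K_s-\wh K)$. By \eqref{eq:smooth} at $\wh K$,
\[
g_s=\Tr(\wh\Sigma_{K_s}D)\ge\tfrac23\Tr(\Sigma_{K_s}D)\ge\tfrac23\|\cT_{K_s}D\| .
\]
Lemma \ref{lem:orth} with $W=I+\cE(\wh P)\succeq\frac34I$ now gives $\|z^{K_s}-z^{\wh K}\|_2^2\le2g_s|x|^2$. By \eqref{eq:gap} and \eqref{eq:Khat},
\[
x^\top(P_{K_s}-P^*)x\le2\|z^{K_s}-z^{\wh K}\|_2^2+2\|z^{\wh K}-z^{K^*}\|_2^2\le\big(4g_s+\tfrac{2\epsilon}{15}\big)x^\top P^*x .
\]
This implies \eqref{eq:rate}.
\end{proof}

\section{Accuracy of the self-tuned critic}\label{app:free}

We first analyze the threshold $b$, and then the two versions of the critic. Write $(z,y)$ for a generic sample. In both versions $y=Mz$ with $M$ independent of $z$. Let $\zeta\le1$ and $N\ge N(\zeta)$. Define $\kappa\ge1$ by $N=k\Psi(\kappa)$, and put $\pi=k/N$ and $L=\nu\varphi^{-1}(\kappa)$. Then
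\[
L\pi=\nu/\kappa,\qquad 1\le\nu\le L,\qquad \nu^2\le L^2\pi .
\]
Since $\psi(L/\nu)=1/\pi$, \eqref{eq:psi} gives
\begin{equation}\label{eq:min}
\min(t/L,1)^2\le\pi\,\psi(t/\nu)\qquad(t\ge0).
\end{equation}

\begin{Lem}[Shrinkage bias]\label{lem:bias}
Let $V\ge0$ and $\omega\in[0,1]$ be random variables with $\E\psi(V/\nu)\le1$ and $\E\omega^2\le2\pi$. Then $\E[V\omega]\le3\nu/\kappa$.
\end{Lem}
\begin{proof}
If $V>L$, then $V\le\nu\psi(V/\nu)/\kappa$. So $\E[V1_{V>L}]\le\nu/\kappa$. By \eqref{eq:min} and Cauchy-Schwarz, $\E[\min(V,L)\omega]\le\sqrt2L\pi$. Add the two bounds.
\end{proof}

\begin{Lem}[Threshold]\label{lem:tune}
Let $f(\beta)=\E\omega_\beta(y)^2$, and let $b_+\ge1$ satisfy $f(b_+)\le\pi/2$. With probability at least $1-2e^{-k/6}$, we have $b\le b_+$ and $f(b)\le2\pi$.
\end{Lem}
\begin{proof}
Both $f(\beta)$ and $\sum_{i>N}\omega_\beta(y^i)^2$ are continuous and decrease to zero in $\beta$. At $b_+$ the sum has mean at most $k/2$. So $b\le b_+$, except with probability at most $e^{-k/6}$. If $f(1)\le2\pi$, the second claim is automatic. Otherwise choose $b_->1$ with $f(b_-)=2\pi$. At $b_-$ the sum has mean $2k$. So $b>b_-$, except with probability at most $e^{-k/4}$.
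\end{proof}

In the two accuracy proofs below we condition on a value of $b$ with these properties. The first $N$ samples remain i.i.d. We write $\omega=\omega_b(y)$, so that $\bar y\bar y^\top=(1-\omega)yy^\top$ and $|\bar y|^2=b\omega$.

\subsection{General initial distributions}

\begin{Lem}[Rollout length]\label{lem:length}
The kernel of $\cS$ is $\{\diag(X,0):X\in\cU_\ell\}$. Every $\ell\ge n^2$ is admissible.
\end{Lem}
\begin{proof}
The input $u_t$ is Gaussian and independent of $x_t$. So $z_t^\top Hz_t=0$ almost surely if and only if $H_{uu}=0$, $H_{ux}x_t=0$ and $x_t^\top H_{xx}x_t=0$ almost surely. At $t=0$ this forces $H_{ux}=0$, because $\Sigma_0\succ0$. For $j\ge1$, the forms that vanish on $z_0,\dots,z_{j-1}$ are therefore exactly the $\diag(X,0)$ with $X\in\cU_j$. This proves the first claim.

The spaces $\cU_j$ decrease and $\dim\cU_1<n^2$, so $\cU_j=\cU_{j+1}$ for some $j\le n^2$. Let $X\in\cU_{j+1}$. By Fubini's theorem, for almost every value of $M$ the form $M^\top XM$ vanishes on $z_0,\dots,z_{j-1}$. It thus equals $\diag(X',0)$ with $X'\in\cU_j=\cU_{j+1}$, and so it vanishes on $z_j$ too. Hence $X\in\cU_{j+2}$. By induction the sequence is constant from $j$ on.
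\end{proof}

\begin{Lem}[Accuracy, general version]
The general critic is $\zeta$-accurate with probability at least $1-\mu$.
\end{Lem}
\begin{proof}
Let $\diag(\cN X,0)$ be the orthogonal projection of $\cL(X)$ onto $\ker\cS$. Then $\cN X\in\cU_\ell=\cU_{\ell+1}$. Almost surely, all forms in this space vanish on $x_0$ and on every $y^i$. This gives the first two conditions of Definition \ref{def:acc}.

Let $\wh\cS$ be the empirical version of $\cS$, formed from the first $N$ samples. Almost surely, all $z^iz^{i\top}$ lie in $(\ker\cS)^\perp$. Since $N\lambda\ge k\kappa\lambda\ge36k$, the matrix Chernoff bound gives $\wh\cS\succeq\frac\lambda2\mathrm{Id}$ on that space, except with probability at most $d^2e^{-k/6}$. Put $Y_i=\bar y^i\bar y^{i\top}-\E[y^iy^{i\top}\mid z^i]$. The normal equations give
\[
\wh\cL(X)+\diag(\cN X,0)-\cL(X)=\wh\cS^{-1}\Big(\frac1N\sum_{i\le N}\Tr(XY_i)\,z^iz^{i\top}\Big).
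\]
With $\xi_i=Y_i\otimes z^iz^{i\top}$, the right side has norm at most $\frac{2\sqrt n}\lambda\|X\|\,\|\frac1N\sum_i\xi_i\|_F$.

Since $|z|=1$, we have $\E\psi(|y|^2/\nu)\le1$. By \eqref{eq:min} and \eqref{eq:psi}, $f(2L)\le\pi\E\psi(|y|^2/(2\nu))\le\pi/2$. Lemma \ref{lem:tune} thus applies with $b_+=2L$. By Lemma \ref{lem:bias},
\[
\|\E\xi_i\|_F\le\E[|y|^2\omega]\le3\nu/\kappa .
\]
The matrix $Y_i$ is a difference of positive semidefinite matrices, so $\|\xi_i\|_F^2\le b^2\omega^2+4\nu^2$. Hence $\|\xi_i\|_F\le4L$ and $\E\|\xi_i\|_F^2\le12L^2\pi$.

Apply Lemma \ref{lem:conc} in the Frobenius norm, with $B=4L$, $r=2$ and $t=k/6$. Here $\E Z\le L\sqrt{12k}\le4Lk$, so $Z\le15Lk$. Therefore $\|\frac1N\sum_i\xi_i\|_F\le18\nu/\kappa$, and the error of the critic is at most $36\sqrt n\,\nu/(\lambda\kappa)\le\zeta$. The total failure probability is at most $(d^2+3)e^{-k/6}\le\mu$.
\end{proof}

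\subsection{Gaussian initial states}

\begin{Lem}[Accuracy, Gaussian version]
The Gaussian critic satisfies $\|\wh\cL-\cL\|\le\zeta$ with probability at least $1-\mu$.
\end{Lem}
\begin{proof}
\emph{Threshold.} Here $z\sim N(0,I_d)$ and $k=d^2t$, with $t=3d+2\log(1/\mu)$. Put $b_+=4dL$ and $a=|z|^2/(4d)$. By \eqref{eq:min} and \eqref{eq:psi},
\begin{equation}\label{eq:cond}
\E[\omega_{b_+}(y)^2\mid z]\le\pi\,\E\big[\psi(|y|^2/(4d\nu))\mid z\big]\le\pi(a+a^2).
\end{equation}
Since $d\ge2$, we have $\E a=1/4$, $\E a^2\le1/8$ and $\E a^4\le(5/8)^4$. So $f(b_+)\le\pi/2$ and Lemma \ref{lem:tune} applies. These bounds also give $\E(a+a^2)^2\le1$.

Fix a unit vector $v$. Put $g=((v^\top z)^2-1)/2$ and $\xi=g\,\bar y\bar y^\top$, so that $v^\top\wh\cL(X)v=\frac1N\sum_i\Tr(X\xi_i)$.

\emph{Bias.} Let $\|X\|\le1$ and $F(y)=w\,y^\top Xy$, where $w=1-\omega=(1+|y|^2/b)^{-1}$. Then
\begin{gather*}
\nabla w=-2w^2y/b,\qquad \nabla^2w=-2w^2I/b+8w^3yy^\top/b^2,\\
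\nabla^2F=2wX+2Xy\,\nabla w^\top+2\nabla w\,y^\top X+(y^\top Xy)\nabla^2w .
\end{gather*}
Since $w|y|^2/b=\omega$, we get $\|\nabla^2F-2X\|\le(2+8+2+8)\omega=20\omega$. Two Gaussian integrations by parts, with $M$ fixed, give
\[
\E\Tr(X\xi)=\tfrac12\E\big[(Mv)^\top\nabla^2F(Mz)\,Mv\big].
\]
By Lemma \ref{lem:bias} with $V=|Mv|^2$,
\[
|\E\Tr(X\xi)-v^\top\cL(X)v|\le10\,\E[|Mv|^2\omega]\le30\nu/\kappa .
\]

\emph{Fluctuation.} The function $\beta\mapsto\beta\omega_\beta(y)$ is nondecreasing, so $\|\xi\|_*\le|g|\,b_+\omega_{b_+}(y)$. Moreover $\E g^{2j}\le4^{-j}((4j-1)!!+1)\le(2j)!\le4^j(j!)^2$. By \eqref{eq:cond} and Cauchy-Schwarz, for $j\ge2$,
\[
\E\|\xi\|_*^j\le\pi b_+^j\,\E[|g|^j(a+a^2)]\le j!\,\pi B^j,\qquad B=2b_+=8dL .
\]
Let $Z=\|\sum_i(\xi_i-\E\xi_i)\|_*$. Comparison with the Frobenius norm gives $\E Z\le\sqrt{2nN\pi B^2}=Bd\sqrt{2nt}\le Bdt$. Lemma \ref{lem:conc} with $r=d$ then gives $Z\le7Bdt$, except with probability at most $e^{-t}$. That is, $Z/N\le56L\pi=56\nu/\kappa$.

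By duality between the nuclear and spectral norms, on this event $|v^\top(\wh\cL(X)-\cL(X))v|\le86\nu/\kappa$ for all $\|X\|\le1$ simultaneously. A union bound over a $1/4$-net of vectors $v$ yields $\|\wh\cL-\cL\|\le172\nu/\kappa\le\zeta$. The failure probability is at most $2e^{-k/6}+9^de^{-t}\le\mu$.
\end{proof}

\end{document}
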